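# Freezing and Recovery in Univariate Mode Tracking by Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a density that evolves in time can be tracked by maximizing a moving-window kernel estimate or, at much lower cost, by running the mean shift iteration to convergence from the previous mode estimate. We determine when the second method is consistent. We assume a smooth, positive density on the line whose only critical point is its mode, Poisson numbers of observations at $n$ time points, and a smooth, compactly supported spatial kernel. The spatial and temporal bandwidths $h$ and $\lambda$ are nonrandom, and $h$, $\lambda$ and $1/(n\lambda h)$ decay at least polynomially. Direct maximization is then always consistent. Mean shift tracking is consistent from every starting point if and only if $n\lambda h^3/\log(1+\lambda^2/h^2)\to\infty$, and it freezes at its starting point if this ratio tends to zero. The criterion is not monotone in $\lambda$: a frozen tracker can become consistent when the window is shortened. At the threshold for this recovery, the tracker converges to a gradient flow of the square root of the density.

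*Key words and phrases:* Boundary kernel, Dynamic random environment, Linear response, Mean shift, Modal evolution, Undersmoothing.

## 1 Introduction

Hall, Müller and Wu (2006) estimate a time-varying density with the product of a spatial kernel, of bandwidth $h$, and a one-sided temporal kernel, of bandwidth $\lambda$. They give two ways of following its mode. Tracking Algorithm I maximizes the estimate at every time point. Tracking Algorithm II starts from the previous mode estimate and runs the mean shift iteration (Fukunaga and Hostetler 1975; Cheng 1995) until it stops. Their theory concerns the first algorithm, while their applications use the second, which they found to be almost 30 times faster and to give similar paths. We ask for which bandwidths the two algorithms estimate the same thing.

Existing theory suggests an answer. Consistency results for mean shift (Arias-Castro, Mason and Pelletier 2016; Arias-Castro and Qiao 2022) rest on consistent estimation of the density gradient, which on the line requires $n\lambda h^3\to\infty$. When $n\lambda h^3\to0$, the estimated gradient is dominated by noise, and mean shift stops at a spurious mode close to where it started. One would then expect Algorithm II to fail.

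This reasoning overlooks the moving window. A spurious mode disappears when the observations that created it leave the window, and the tracker then moves to a neighboring one, with a slight preference for the uphill direction. A shorter window weakens this preference but produces more moves. We show that the second effect can win. For univariate data with Poisson counts, and under the conditions of section 2, we obtain a necessary and sufficient condition for consistency. It admits a range of bandwidths in which the gradient estimate is inconsistent. We also identify the limiting path at the edge of that range. We know of no earlier consistency result for mean shift run to convergence in this regime.

Accumulating weakly informative steps is the principle of stochastic approximation, which Tsybakov (1990) applied to the mode. There each step is an explicit function of a new observation. Here it is the distance to a zero of a random function, and the same data have helped to determine the current position. The tracker is therefore a particle in a dynamic random environment, and we borrow two ideas from that subject. One is to compute the response to a small force from a likelihood ratio (Lebowitz and Rost 1994; see Komorowski and Olla 2005 for time-mixing environments). The other is to use the ordering of paths on the line (as in Blondel, Hilário and Teixeira 2020). A positive response is not automatic: Huveneers (2018) gives evidence that it vanishes in a slowly relaxing potential. We prove positivity by comparison with a tracker viewed from a moving frame.

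Section 2 describes the model and the algorithms. The two theorems are stated in section 3, and section 4 gives consequences for bandwidth choice. All proofs are in the appendix.

## 2 Time-Dynamic Mode Tracking

At time $t_i=i/n$, $1\le i\le n$, we observe real random variables $X_{i1},\ldots,X_{iM_i}$. A prime on $f$ denotes differentiation in space. We assume the following.

(A1) The $M_i$ are independent Poisson variables with mean $m>0$. Given these, the $X_{ij}$ are independent, and $X_{ij}$ has density $f(\cdot,t_i)$.

(A2) The function $f$ is positive and twice continuously differentiable on $\mathbb R\times[0,1]$.

(A3) For each $t$ there is a $\theta_t$ such that $(x-\theta_t)f'(x,t)<0$ for $x\ne\theta_t$.

These conditions make the modal evolution $\theta_t$ continuous. For the kernels and bandwidths we require:

(A4) $K_{\rm S}$ is a symmetric probability density, supported on $[-1,1]$, with three continuous derivatives on $\mathbb R$. The kernel $K_{\rm T}$ is Lipschitz on $[0,1]$, and $\int_0^1K_{\rm T}=1$.

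(A5) The bandwidths are nonrandom, $N=n\lambda$ is an integer, and for some $\alpha>0$ and all large $n$, $h+\lambda\le n^{-\alpha}$ and $n\lambda h\ge n^{\alpha}$.

The temporal kernel may take negative values, as does the boundary kernel $K_{\rm T}(t)=4-6t$. At time $t_i$, $i>N$, the observations with $i-N<k\le i$ receive the weights
$$w_{kj}(x)=K_{\rm T}\Big(\frac{t_i-t_k}{\lambda}\Big)K_{\rm S}\Big(\frac{x-X_{kj}}h\Big).$$
*Tracking Algorithm I* maximizes $\sum w_{kj}(x)$ over a fixed compact interval containing the modal path. Under (A1)–(A5) it is uniformly consistent, because the normalized sum converges uniformly to $f$; compare Theorem 1 of Hall et al. (2006), and see section A.1.

*Tracking Algorithm II* sets $\hat\theta_t=x_0$ for $t\le\lambda$. At each later time $t_i$ it iterates the map
$$x\mapsto\frac{\sum w_{kj}(x)X_{kj}}{\sum w_{kj}(x)},\tag{1}$$
starting from $\hat\theta_{t_{i-1}}$, and takes the limit as $\hat\theta_{t_i}$. If the limit is undefined, the estimate is left unchanged. Between time points it is held constant.

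We call Algorithm II *consistent* if, for every $x_0\in\mathbb R$ and every $\tau\in(0,1)$,
$$\sup_{\tau\le t\le1}|\hat\theta_t-\theta_t|\to0\quad\text{in probability}.$$

## 3 Consistency, Freezing and the Limiting Path

Define
$$\Gamma_n=\frac{n\lambda h^3}{\log(1+\lambda^2/h^2)}.\tag{2}$$

**Theorem 1.** *Assume (A1)–(A5). Tracking Algorithm II is consistent if and only if $\Gamma_n\to\infty$. If $\Gamma_n\to0$, then for every $x_0$,*
$$\sup_{0\le t\le1}|\hat\theta_t-x_0|\to0\quad\text{in probability}.$$

Thus when $\Gamma_n\to0$ the tracker loses a moving mode even if it is started exactly at $\theta_0$. For long windows, (2) is the condition for gradient estimation, with a logarithmic correction. For short windows, $\lambda/h\to0$, we have $\Gamma_n\sim nh^5/\lambda$, which increases as the window shrinks. The next result shows that this quantity determines the speed of the tracker. Put
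$$\gamma_n=(mnh^5/\lambda)^{1/2}.$$

**Theorem 2.** *There is a constant $\kappa\in(0,\infty)$, depending only on $K_{\rm S}$ and $K_{\rm T}$, with the following property. Assume (A1)–(A5), $n\lambda h^3\to0$ and $\gamma_n\to\gamma\in[0,\infty)$. Then $\sup_{0\le t\le1}|\hat\theta_t-y(t)|\to0$ in probability, where*
$$\frac{dy}{dt}=\kappa\gamma\,\frac{f'(y,t)}{\sqrt{f(y,t)}}=2\kappa\gamma\,\big(\sqrt f\,\big)'(y,t),\qquad y(0)=x_0.\tag{3}$$

The form of (3) can be explained informally. The signal-to-noise ratio of the estimated gradient is proportional to $(mn\lambda h^3)^{1/2}f'/\sqrt f$. In each time interval of length $\lambda$ the tracker moves a distance of order $h$, with a bias proportional to that ratio. Multiplying the ratio by $h/\lambda$ gives the velocity in (3).

Both theorems are univariate. Their proofs use the ordering of paths and the fact that a single point can block the tracker, and we do not know whether recovery occurs in higher dimensions.

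## 4 Consequences for Bandwidth Choice

### 4.1 Power Law Bandwidths

Let $h=n^{-r}$ and $\lambda\sim n^{-s}$, where $r,s>0$ and $r+s<1$. By Theorem 1, Algorithm II is consistent exactly when
$$s<1-3r\qquad\text{or}\qquad s>5r-1.$$
For $1/4<r<1/3$ these are two separate, nonempty ranges of window lengths. Table 1 gives an example.

Table 1: Behavior of the two algorithms for $h=n^{-0.3}$ and $\lambda\sim n^{-s}$. The window gets shorter from left to right.

| | $0<s<0.1$ | $0.1\le s<0.5$ | $s=0.5$ | $0.5<s<0.7$ |
|---|---|---|---|---|
| Algorithm I | consistent | consistent | consistent | consistent |
| Algorithm II | consistent | frozen | follows (3), $\gamma=\sqrt m$ | consistent |

Since $\log(1+x^2)\le x$ for $x\ge0$, we always have $\Gamma_n\ge nh^4$, and the two are of the same order when $\lambda=h$. Under (A1)–(A5), the condition $nh^4\to\infty$ is therefore sufficient for every window length, and it is necessary when $\lambda=h$. This is the power of $h$ that appears, for univariate data, in Theorem 2 of Hall et al. (2006). In particular, a bandwidth $h$ of the usual order $n^{-1/5}$ gives a consistent tracker for all windows allowed by (A5), although the gradient estimate requires $n^{2/5}\lambda\to\infty$.

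### 4.2 A Drifting Normal Density

Let $f(x,t)=\phi(x-\nu t)$, where $\phi$ is the standard normal density and $\nu>0$. Under the conditions of Theorem 2, the limiting lag $z=\nu t-y$ satisfies
$$dz/dt=\nu-\kappa\gamma\,z\,\phi(z)^{1/2}.$$
The function $z\phi(z)^{1/2}$ has its maximum, about $0.542$, at $z=\sqrt2$. The limiting path thus has a top speed of about $0.542\,\kappa\gamma$. For larger $\nu$ the lag grows at least linearly throughout the observation period, while Algorithm I has no asymptotic lag.

## Appendix: Proofs

We write $c,C$ for positive constants whose values may change, and "whp" for "with probability tending to one".

### A.1 A Rescaled Model

Let $\Pi_1,\Pi_2,\ldots$ be independent Poisson processes on $\mathbb R$ with intensities $(\mu/N)g_i(u)$, where $\mu$ and $N$ are large. The rescaled data $X_{ij}/h$ have this form, with
$$\mu=mn\lambda h,\qquad g_i(u)=f(hu,t_i).\tag{4}$$
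A model belongs to $\mathcal G(B,d)$ if $B^{-1}\le g_i\le B$ and each $\sqrt\mu\,g_i$ has Lipschitz constant $d$. The *homogeneous model* has $g_i\equiv1$. The *tilted model* of slope $\delta\in(0,1]$ has $g_i(u)=1+\delta u/\sqrt\mu$, truncated to $[1/2,3/2]$.

Put $\psi(u)=-uK_{\rm S}(u)$, $\sigma^2=\int u^2K_{\rm S}(u)\,du$ and
$$G_i(u)=\mu^{-1/2}\sum_{j=0}^{N-1}K_{\rm T}(j/N)\sum_{v\in\Pi_{i-j}}\psi(u-v).$$
Let $H(G,y)$ be the first zero of $G$ to the right of $y$ if $G(y)>0$, the first zero to the left if $G(y)<0$, and $y$ otherwise. These zeros exist because there are arbitrarily remote intervals of length 2 without points. The *tracker* starts at $Y_0$ and applies $H(G_i,\cdot)$ for $i=N+1,N+2,\ldots$. The start is *fresh* if $Y_0$ is nonrandom.

*Slab* $k\ge0$ consists of the $\Pi_i$ with $kN<i\le(k+1)N$, and $\mathcal F_k$ is generated by slabs $0,\ldots,k$. For $k\ge1$, the updates with these indices form *period* $k$. They use only slabs $k-1$ and $k$. Let $Y_k$ be the position at the end of period $k$, let $\Delta_k=Y_k-Y_{k-1}$, and let $D_k$ be the largest distance from $Y_{k-1}$ reached during the period.

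A point $u$ is a *positive barrier* in period $k$ if $G_i(u)>0$ throughout that period. The tracker cannot pass such a point from right to left. *Negative barriers* are defined symmetrically.

We use three properties of the $G_i$ and of the partial sums
$$W_k(u,s)=\mu^{-1/2}\sum_{kN<i\le(k+s)N}\ \sum_{v\in\Pi_i}\psi(u-v),\qquad0\le s\le1.$$

(P1) Summation by parts expresses $G_i(u)$, in period $k$, as a linear functional of $W_{k-1}(u,\cdot)$ and $W_k(u,\cdot)$, with norm bounded in $N$. At the last index only $W_k$ enters. Hence there is an $\eta_0>0$ such that, for large $N$ and any number $\varphi\neq0$, $G_i(u)$ has the sign of $\varphi$ whenever these processes stay within $\eta_0|\varphi|$ of $s\varphi$. The same holds for derivatives in $u$.

(P2) A sequence of models with $\mu,N\to\infty$ has *local slope* $\delta$ if $g_i(u)\to1$ and $\sqrt\mu\,g_i'(u)\to\delta$, uniformly for bounded $u$ and $i/N$. Then $G_i(u)$, as a function of $(u,t)=(u,i/N)$, converges weakly in the locally uniform topology to $Z+\sigma^2\delta$. Here $Z$ is the continuous field
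$$Z(u,t)=\int_{t-1}^t\!\int K_{\rm T}(t-s)\psi(u-v)\,\mathbb W(dv,ds),$$
and $\mathbb W$ is white noise.

Indeed, the centered $W_k$ satisfy the invariance principle for independent summands in the Sobolev space $H^2[-r,r]$, and hence in $C^1[-r,r]$. The fourth moments of the summands total $O(N^{-1}+\mu^{-1})$, and bounded second moments in $H^3[-r,r]$ give tightness. Summation by parts transfers the limit to $G_i$. The mean follows from $\int\psi=0$ and $\int u\psi(u)\,du=-\sigma^2$.

(P3) If $g_i\le B$, then for $0\le x\le\sqrt\mu$,
$$P\{\sup|G_i(u)-EG_i(u)|>x\}\le Ce^{-cx^2},$$
where the supremum is over one period and a unit interval of $u$.

To see this, let $W^\circ=W_k-EW_k$. The Poisson exponential formula and Doob's inequality give $E\exp\{z\sup_s|W^\circ(u,s)|\}\le Ce^{Cz^2}$ for $0\le z\le2\sqrt\mu$, and likewise for $\partial_uW^\circ$. Now use $\sup_u|W^\circ|\le\int(|W^\circ|+|\partial_uW^\circ|)\,du$ and the inequalities of Jensen and Markov. The bound also holds with $\psi'$, $K_{\rm S}$ or $K_{\rm S}'$ in place of $\psi$.

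We now reduce Algorithm II to the tracker. Choose $A$ so that $x_0$ and the modal path lie in $[-A+2,A-2]$. Replace $f(x,t)$ by $f(\chi(x),\min(t,1))$, where $\chi$ is smooth, equals the identity on $[-A,A]$, and is constant near $\pm\infty$. The Poisson model (4) still makes sense, and the data in $[-A,A]$ are unchanged. From now on $f$ denotes this modification, which is bounded away from zero and has bounded derivatives in $x$.

Define $F_i$ in the same way as $\mu^{-1/2}G_i$, with $K_{\rm S}$ in place of $\psi$. In the variable $u=x/h$, the map (1) is
$$u\mapsto u+\mu^{-1/2}G_i(u)/F_i(u).$$
Apply (P3) with $x=\mu^{1/4}$ and a union bound. Uniformly in $|u|\le A/h$ and $N<i\le n$, the quantities $F_i(u)-f(hu,t_i)$, $F_i'(u)$, $\mu^{-1/2}G_i(u)$ and $\mu^{-1/2}G_i'(u)$ tend to zero in probability. The first of these limits gives the consistency of Algorithm I.

Together, the four limits show that whp the map is increasing and $F_i>0$. The iterates from $y$ are then monotone and cannot pass a fixed point, so they converge to $H(G_i,y)$. Thus whp $\hat\theta_t$ equals $h$ times the tracker until the latter path leaves $[-A+1,A-1]$. All the events exhibited below keep it in that interval, so we identify the two.

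### A.2 Ordering, Displacement and Mixing

**Lemma 1.** *Let one tracker start at $y$ and use the fields $G_1,\ldots,G_k$, and let another start at $\tilde y\ge y$ and use $\tilde G_1,\ldots,\tilde G_l$, where $k,l\ge1$. Suppose that $G_i\le\tilde G_j$ for all $i,j$ on an interval containing the first path. Then the final positions are in the same order as the initial ones.*

*Proof.* Repeating an update has no effect, so we may take $k=l$, and by induction $k=l=1$. Let $z=H(G,y)$ and $\tilde z=H(\tilde G,\tilde y)$, and suppose that $\tilde z<z$. If $y\le\tilde z$, then $G(\tilde z)>0=\tilde G(\tilde z)$. If $y>\tilde z$, then $\tilde G<0$ on $(\tilde z,y]$, so $G(y)<0$ and $z\in(\tilde z,y)$, which gives $\tilde G(z)<0=G(z)$. Both cases contradict the hypothesis. ∎

In the next lemma, the $g_i$ of slab $k$ may be $\mathcal F_{k-1}$-measurable, the slab being Poisson given $\mathcal F_{k-1}$.

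**Lemma 2.** *Consider a model in $\mathcal G(B,d)$, with $\mu$ and $N$ above a threshold depending on $B$. There is a $p=ce^{-Cd^2}\le1/2$ such that, after a fresh start,*
$$ED_k\le Cp^{-6},\tag{5}$$
*where $c$ and $C$ do not depend on $d$. For $0<a\le p^2/4$ and $k>j$,*
$$E(e^{aD_k}\mid\mathcal F_j)\le C'+e^{-a(k-j-1)}E(e^{aD_{j+1}}\mid\mathcal F_j),\tag{6}$$
*and after a fresh start $Ee^{aD_k}\le C'$. Here $C'$ depends on $B$ and $d$.*

*Proof.* Let $\mathcal E_k^\pm(u)=\{\sup_s|W_k(u,s)\mp s|<\eta_0\}$. We first show that
$$P\{\mathcal E_k^\pm(u)\mid\mathcal F_{k-1}\}\ge p.\tag{7}$$
Let $P^0$ be the law obtained by replacing each $g_i$ on $[u-1,u+1]$ by the constant $g_i(u)$. Under $P^0$, $W_k(u,\cdot)$ is centered. Every subsequential limit as $\mu,N\to\infty$ is a Brownian motion with a bi-Lipschitz clock, which has full support. Hence $P^0\{\mathcal E_k^\pm(u)\}\ge c$. The likelihood ratio of $P^0$ with respect to the actual law has second moment
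$$\exp\Big\{\sum_i\frac\mu N\int_{u-1}^{u+1}\frac{\{g_i(u)-g_i(v)\}^2}{g_i(v)}\,dv\Big\}\le e^{Bd^2}.$$
The Cauchy–Schwarz inequality gives (7).

By (P1), $u$ is a barrier of sign $\pm$ on $\mathcal E_{k-1}^\pm(u)\cap\mathcal E_k^\pm(u)$. Distinct even integers use disjoint data. Conditioning first on $\mathcal F_{k-1}$, we see that, given $\mathcal F_{k-2}$, a specified set of $l$ even integers contains no barrier of a specified sign with probability at most $(1-p^2)^l$.

If $D_k>s$ and $D_{k-1}\le s+1$, there is such a run of $\lfloor s/2\rfloor$ even integers beginning within $s+3$ of $Y_{k-2}$. Therefore
$$P(D_k>s,\ D_{k-1}\le s+1\mid\mathcal F_{k-2})\le C(s+1)e^{-p^2s/2}.$$
Iterating backwards in $k$ yields
$$P(D_k>s\mid\mathcal F_j)\le C\sum_{l\ge0}(s+l+1)e^{-p^2(s+l)/2}+P(D_{j+1}>s+k-j-1\mid\mathcal F_j).$$
After a fresh start, $P(D_1>s)\le Ce^{-p^2s/2}$. All the assertions follow by integration in $s$. ∎

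Through section A.5, all models lie in a fixed class $\mathcal G(B,B)$ with $B\geq2$, and $a$ is the corresponding value of $p^2/4$. Constants do not depend on $\mu$ or $N$.

Let $\omega_k$ be slab $k$ translated by $-Y_k$. In the homogeneous model this is a Markov chain. Write $E_\omega$ for expectation in that model when $Y_0=0$ and $\omega_0=\omega$, and put $V(\omega)=E_\omega e^{aD_1}$. By (6),
$$E_\omega V(\omega_k)\le C+e^{-ak}V(\omega),\tag{8}$$
so we may take $\{V<\infty\}$ as the state space.

**Lemma 3.** *The chain has a unique invariant law $\pi$, which is symmetric under reflection. If $|\varphi|\le V^{1/2}$, then*
$$|E_\omega\varphi(\omega_k)-\pi(\varphi)|\le Ce^{-ck}V(\omega)^{1/2}.$$

*Proof.* We use Harris's theorem in the following form (Hairer and Mattingly 2011). Suppose that a Markov kernel $Q$ satisfies $QU\le\varrho U+K$, where $U\ge0$ and $\varrho<1$. Suppose also that, on $\{U\le R\}$ for some $R>2K/(1-\varrho)$, it dominates $q>0$ times a fixed probability measure. Then it has a unique invariant law $\pi$, with $\pi(U)\le K/(1-\varrho)$, and
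$$|Q^k\varphi-\pi(\varphi)|\le Ce^{-ck}(1+U)\quad\text{whenever }|\varphi|\le1+U.$$
The constants depend only on $\varrho,K,R,q$.

Take the two-step kernel and $U=V^{1/2}$. The first hypothesis follows from (8) and Jensen's inequality. For the second, choose $r\ge1$ with $R^2e^{-ar}\le p^2/2$. If $U(\omega)\le R$, the event
$$\{D_1<r\}\cap\mathcal E_1^+(-r)\cap\mathcal E_1^-(r)$$
has probability at least $p^2/2$.

Consider also the event that, for all $s$, $W_2(\cdot,s)$ is within $\eta_0/r$ of $u\mapsto-su/r$ in $C^1[-r,r]$. It depends only on slab 2. By (P2) its probability is bounded below, since its center belongs to the Cameron–Martin space of the Gaussian limit. The center is obtained by adding $-v^2/(2\sigma^2r)$ to the white noise on $|v|\le r+1$.

On the intersection of these two events, (P1) shows that barriers at $\pm r$ confine the tracker during period 2. It also shows that the last field of that period is strictly decreasing on $[-r,r]$. So $Y_2$ is the unique zero of this field in $[-r,r]$, and $\omega_2$ is a function of slab 2 alone. This is the required minorization.

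By uniqueness, $\pi$ is invariant for the one-step kernel, and (8) extends the bound to odd $k$. Since $\psi$ is odd, the chain commutes with reflection, and uniqueness also gives symmetry. ∎

We apply Lemma 3 to $\varphi(\omega)=E_\omega\Phi$, where $\Phi$ is a functional of the data and the path with $E_\omega\Phi^2\le V(\omega)$. If $\Phi$ is odd under reflection, then $\pi(\varphi)=0$. In particular, after a fresh start in the homogeneous model, $|E\Delta_j\Delta_k|\le Ce^{-c|k-j|}$, and so
$$E(Y_J-Y_0)^2\le CJ.\tag{9}$$

### A.3 Response to a Small Slope

**Lemma 4.** *There are uniformly bounded numbers $\kappa(\mu,N)$ with the following property. Let $T$ be a large integer, let $Y_0=0$ and $\omega_0=\omega$, and let later slabs have nonrandom intensities $g_i$, with expectation denoted by $E^g_\omega$. Suppose that $|\delta|\le1$ and that, in slabs $1,\ldots,3T+3$,*
$$|\sqrt\mu\,\{g_i(u)-1\}-\delta u|\le\rho\qquad\text{for }|u|\le T^3.$$
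*Then, for $3T\le J\le3T+3$,*
$$|E^g_\omega\Delta_J-\kappa(\mu,N)\delta|\le C\{(\delta^2+\rho)T^C+e^{-cT}\}\{V(\omega)+E^g_\omega e^{aD_1}\}.\tag{10}$$

*Proof.* Call a term negligible if it is bounded by the right side of (10). Put $L=T^3$, $I=[-L/2,L/2]$, $\mathcal A=\{D_k\le T\text{ for all }k\le J\}$ and $\Phi=\Delta_J1_{\mathcal A}$. The event $\mathcal A$, and the path on this event, depend only on the data in $I$. By (6), replacing $\Delta_J$ by $\Phi$ causes a negligible error under both $E_\omega$ and $E_\omega^g$.

Let $\Lambda$ be the likelihood ratio, with respect to the homogeneous model, of the data in $I$ from slabs $1,\ldots,J$. Let $S^*$ be the compensated Poisson integral of $g_i-1$ over these data, and put
$$x=E_\omega(S^*)^2\le C(\delta^2+\rho^2)T^C.$$
We may assume that $x\le1$ and $\rho\le1$, since otherwise the bounds being proved are trivial. The Poisson exponential formula gives $E_\omega\Lambda^2=e^x$ and $E_\omega\Lambda S^*=x$. Hence
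$$E_\omega(\Lambda-1-S^*)^2=e^x-1-x\le x^2.$$

Let $\mathcal Z_k$ be the counting measure of slab $k$, minus $\mu\,du$, divided by $\sqrt\mu$. Put $S^\circ=\sum_{k=1}^J\int_Iu\,d\mathcal Z_k$. Then $E_\omega(S^*-S^\circ)^2\le\rho^2JL$. As $|\Phi|\le T$, it follows that, up to negligible terms,
$$E^g_\omega\Delta_J=E_\omega\Delta_J+\delta E_\omega(\Phi S^\circ).\tag{11}$$
The first term on the right is negligible by Lemma 3, because an increment is odd.

For the second term, center the range of integration at the tracker. Define
$$S_k^{(l)}=\int_{|u-Y_{k-1}|\le L}(u-Y_{k-1})^l\,d\mathcal Z_k\quad(l=0,1),\qquad S_k=S_k^{(1)}+Y_{k-1}S_k^{(0)},$$
and $S=\sum_{k=1}^JS_k$. On $\mathcal A$, given the data in $I$, the difference $S-S^\circ$ is a compensated integral of fixed functions over data outside $I$. Thus $E_\omega(\Phi S^\circ)=E_\omega(\Phi S)$.

Each fixed moment of $S_k^{(l)}$ is at most $CT^C$, and each fixed moment of $D_k$ is at most $CV(\omega)$. By Hölder's inequality and (6), we may replace $E_\omega(\Phi S)$ by $E_\omega(\Delta_JS)$. With $j_1=J-2T\geq T$ and $j_2=J-T$, write
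$$\Delta_JS=\Delta_J\sum_{k\le j_2}S_k+Y_{j_1}\Delta_J\sum_{k>j_2}S_k^{(0)}+\Delta_J\sum_{k>j_2}\{S_k^{(1)}+(Y_{k-1}-Y_{j_1})S_k^{(0)}\}.$$
We apply Lemma 3 to the three terms in turn, each time with an error of at most $CT^Ce^{-cT}V(\omega)$.

In the first term the sum is $\mathcal F_{j_2}$-measurable, and $|E_\omega(\Delta_J\mid\mathcal F_{j_2})|\le Ce^{-cT}V(\omega_{j_2})^{1/2}$. The Cauchy–Schwarz inequality and (8) make its mean negligible.

In the second term, $\Delta_J\sum_{k>j_2}S_k^{(0)}$ is an odd functional of the process seen from $Y_{j_2}$, from time $j_2$ on. Its conditional mean given $\mathcal F_{j_1}$ is at most $CT^Ce^{-cT}V(\omega_{j_1})^{1/2}$ in absolute value. So this term also has negligible mean.

The third term is a functional of the process seen from $Y_{j_1}$, from time $j_1$ on. Up to a negligible error, its mean is
$$\kappa_T=E_\pi\Big(\Delta_{2T}\sum_{k=T+1}^{2T}S_k\Big).$$
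This number does not depend on $J$, $g$ or $\omega$, and $|\kappa_T|\le CT^C$. We have proved (10) with $\kappa_T$ in place of $\kappa(\mu,N)$.

Apply this result with both $T$ and $T+1$, at $J=3T+3$, to a fresh start in the tilted model of slope $\delta=e^{-cT/2}$. Here $\rho=0$, and the last factor in (10) has bounded mean. Subtracting and dividing by $\delta$ gives $|\kappa_{T+1}-\kappa_T|\le CT^Ce^{-cT/2}$. So $\kappa_T$ converges exponentially fast, uniformly in $\mu$ and $N$. Its limit is the required $\kappa(\mu,N)$. ∎

Lemma 4 can be used conditionally on $\mathcal F_j$. To do so, move the origin to $Y_j$ and replace $(\mu,g_i)$ by $(\mu\bar g,g_i/\bar g)$, where $\bar g=g_{(j+1)N}(Y_j)$. This does not change the tracker, and we take $B$ large enough to cover the normalized model. The last factor in (10) becomes a random variable $V_j^*$. Apply Lemma 2 to the model itself, and to the model in which slab $j+1$ has $g_i\equiv\bar g$. After a fresh start, this gives
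$$EV_j^*\le C,\qquad E(V_j^*\mid\mathcal F_l)\le C+2e^{-a(j-l)}E(e^{aD_{l+1}}\mid\mathcal F_l)\quad(l<j).\tag{12}$$

### A.4 The Response Is Positive

**Lemma 5.** *For all sufficiently large $J$, and every sequence of models with local slope $\delta\ge(\log J)^{-3}$, the tracker started at $0$ satisfies*
$$\limsup P\{Y_J<J(\log J)^{-4}\}\le J^{-1/2}.$$

*Proof.* Put $w=2(\log J)^{-4}$ and $\tau_i=i/N-1$. Take a homogeneous model with the same $\mu$ and $N$. Let its fields be $G_i^0$, and let $y_i^0$ be the position of its tracker after update $i$, with $y_N^0=-1$. Define
$$\tilde G_i(u)=G_i^0(u-w\tau_i),\qquad\tilde y_i=y_i^0+w\tau_i.$$
Then $\tilde y_i=H(\tilde G_i,\tilde y_{i-1}+w/N)$.

By (P2), $\tilde G$ converges weakly to $Z(u-w(t-1),t)$. White noise is invariant under the shear $(v,s)\mapsto(v+w(s-1),s)$, so this limit has the law of
$$Z^w(u,t)=\int_{t-1}^t\!\int K_{\rm T}(t-s)\,\psi\{u-v-w(t-s)\}\,\mathbb W(dv,ds).$$
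By the Skorokhod representation theorem, we may couple the two models so that $G\to Z+\sigma^2\delta$ and $\tilde G\to Z^w$ locally uniformly in probability, with $Z$ and $Z^w$ built from the same white noise.

The stationary Gaussian field $(Z^w-Z)/w$ has bounded variance, and its increments have variance at most $C(|u_1-u_2|+|t_1-t_2|)$, uniformly in $0<w\le1$. Dudley's bound and Gaussian concentration on unit squares show that
$$\sup_{|u|\le J^2,\ 1\le t\le J+1}|Z^w-Z|\le\tfrac12\sigma^2(\log J)^{-3},$$
except with probability $CJ^3e^{-c(\log J)^2}$. By (5) and Markov's inequality, $|\tilde y_i|\le J^2/2$ during the first $J$ periods, except with probability $C/J$.

Exclude these two events and a further event of vanishing probability. Then $G_i(v)>\tilde G_i(u)$ whenever $|u|\le J^2-1$ and $u\le v\le u+w/N$.

Let $y_i$ be the position of the original tracker. We claim that $y_i\ge\tilde y_i+w/N$. This holds for $i=N$. If it holds for $i-1$, Lemma 1 gives $y_i\ge\tilde y_i$. Since $\tilde G_i(\tilde y_i)=0$, the field $G_i$ has no zero in $[\tilde y_i,\tilde y_i+w/N]$, and the claim follows.

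Hence $Y_J\ge Y_J^0+wJ$, where $Y^0_J=y^0_{(J+1)N}$. By (9), $P(Y_J^0<-wJ/2)\le C(\log J)^8/J$. For large $J$, the three exceptional probabilities total at most $J^{-1/2}$. ∎

**Lemma 6.** *As $\mu,N\to\infty$, $\kappa(\mu,N)$ converges to a limit $\kappa>0$.*

*Proof.* Fix $J$. Let $\underline y(\delta)$ and $\overline y(\delta)$ be the lower and upper limits of $EY_J$ in the tilted model of slope $\delta$, started at $0$. We claim that $\overline y(\delta_1)\le\underline y(\delta_2)$ for $\delta_1<\delta_2$.

Take sequences of models attaining these two limits. Couple them so that their fields converge to $Z+\sigma^2\delta_1$ and $Z+\sigma^2\delta_2$, with the same $Z$. On a compact interval of $u$, divide time into cells over which $Z$ varies in $t$ by less than $\sigma^2(\delta_2-\delta_1)/2$. Eventually each cell contains updates of both models, and within a cell every field of the first model lies below every field of the second. Lemma 1 then orders the final positions, unless the first path leaves the interval. Lemma 2 gives tightness of the paths and uniform integrability, and the claim follows.

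The open intervals $(\underline y(\delta),\overline y(\delta))$ are therefore disjoint. So, for all but countably many $\delta$, $EY_J$ and $E\Delta_J$ converge for every $J$. For small $\delta$ of this kind, take $T=\lceil C\log(1/\delta)\rceil$ with $C$ large. Lemma 4 gives
$$|\kappa(\mu,N)-\delta^{-1}E\Delta_{3T}|\le C\delta^{1/2}.$$
Letting $\mu,N\to\infty$ and then $\delta\to0$ shows that $\kappa(\mu,N)$ converges. The limit $\kappa$ is defined through the homogeneous model, so it depends only on the kernels.

Now take $\delta=(\log J)^{-3}$, with $T$ chosen as before. For $3T\le k\le J$, apply Lemma 4 conditionally on $\mathcal F_{k-3T}$. Here $\bar g\to1$ in probability, and whp the slope is $\delta/\sqrt{\bar g}$ and $\rho=0$. By (12), $\limsup E\Delta_k\le\kappa\delta+C\delta^{3/2}$. Thus
$$\limsup EY_J/J\le\kappa(\log J)^{-3}+C(\log J)^{-9/2}+CT/J.$$
On the other hand, Lemma 5 and the bound $EY_J^2\le CJ^2$ give
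$$\liminf EY_J/J\ge(\log J)^{-4}-CJ^{-1/4}.$$
For large $J$, these two inequalities force $\kappa>0$. ∎

### A.5 Proof of Theorem 2

Return to model (4), and put
$$\varepsilon=h\sqrt\mu=(mn\lambda h^3)^{1/2},\qquad b=f'/\sqrt f,\qquad b_k=b(hY_k,(k+1)\lambda).$$
Then $\gamma_n=\varepsilon h/\lambda$. We show that if $\varepsilon\to0$, whatever the behavior of $\gamma_n$, then whp
$$\Big|\hat\theta_t-\hat\theta_s-\kappa\gamma_n\int_s^tb(\hat\theta_r,r)\,dr\Big|\le o(1)\{1+\gamma_n(t-s)\}\quad\text{for all }0\le s<t\le1.\tag{13}$$
Here and below, the $o$-terms are nonrandom and uniform.

Take $T=\lceil C\log(1/\varepsilon)\rceil=O(\log n)$, with $C$ large. Conditionally on $\mathcal F_j$, Taylor expansion shows that Lemma 4 applies with
$$\delta=\varepsilon b_j,\qquad\rho=C\sqrt\mu\,(h^2T^6+\lambda T)\le C\varepsilon(\varepsilon+\lambda/h)T^6.$$
Put $R_k=\Delta_k-\kappa\varepsilon b_{k-3T}$. Since $\varepsilon T^C\to0$, Lemmas 4 and 6 give
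$$|E(R_k\mid\mathcal F_{k-3T})|\le o(\varepsilon+\lambda/h)\,V^*_{k-3T}.$$

Let $T_1=\lceil\log^2n\rceil$. By Lemma 2, whp $D_k\le T_1$ and $E(e^{aD_k}\mid\mathcal F_{k-1})\le n^2$ for all $k\le n$. On this event, (12) gives
$$|E(R_k\mid\mathcal F_{k-T_1})|=o(\varepsilon+\lambda/h),\qquad T_1\le k\le n.$$

The variables $R_k-E(R_k\mid\mathcal F_{k-T_1})$ form $T_1$ interleaved martingale difference sequences, with bounded moments of every order. By Burkholder's inequality, a sum of $l$ consecutive terms has $L^q$ norm at most $C_qT_1\sqrt l$. Choose $q$ large and take a union bound. Then whp every such sum, with indices at most $n$, is bounded by $n^{\alpha/8}\sqrt l$.

The first $T_1$ periods contribute $O(T_1^2)$. By uniform continuity, $b_{k-3T}$ differs by $o(1)$ from every value taken by $b(\hat\theta_r,r)$ in period $k$. Summing over periods and multiplying by $h$, we bound the left side of (13) by
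$$o(\gamma_n+1)(t-s)+Chn^{\alpha/8}\{(t-s)/\lambda\}^{1/2}+o(1).$$
Since $h^2/\lambda=\gamma_n/\sqrt\mu$, the middle term equals $Cn^{\alpha/8}\mu^{-1/4}\{\gamma_n(t-s)\}^{1/2}$. By (A5), $n^{\alpha/8}\mu^{-1/4}\to0$, and (13) follows.

The function $b$ is bounded and Lipschitz in $x$. By (A3), the solution of (3) stays in the smallest interval containing $x_0$ and the modal path. If $\gamma_n\to\gamma<\infty$, then (13) and Gronwall's inequality prove Theorem 2. ∎

### A.6 Proof of Theorem 1

Passing to subsequences, we may assume that $\varepsilon\to\varepsilon_0\in[0,\infty]$ and that $\Gamma_n$ has a limit in $[0,\infty]$. Note that $\varepsilon^2=m\Gamma_n\log(1+\lambda^2/h^2)$.

*Necessity and freezing.* Suppose that $\Gamma_n$ is bounded. If $\varepsilon_0=0$, then $\gamma_n^2\le m\Gamma_n$, and Theorem 2 applies along a further subsequence. The limiting path is continuous and starts at $x_0$, so consistency fails for $x_0\ne\theta_0$. If $\Gamma_n\to0$, the limiting path is constant.

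If $\varepsilon_0>0$, then $\lambda/h\ge c$. Let $L_f$ be the Lipschitz constant of $f$ in $x$. The model lies in $\mathcal G(B,\varepsilon L_f)$, so (5) gives
$$E\sup_{s\le t}|\hat\theta_s-x_0|\le Ct\,\frac h\lambda\Big(1+\frac{\lambda^2}{h^2}\Big)^{CL_f^2\Gamma_n}.\tag{14}$$
If $\Gamma_n\to0$, then $\lambda/h\to\infty$, and (14) tends to zero.

If $\Gamma_n$ is only bounded, truncate the arguments of $f$ to $[\theta_0-2\eta,\theta_0+2\eta]\times[0,\eta]$. Since $f'(\theta_0,0)=0$, a small $\eta$ makes the exponent in (14) at most $1/2$ for the truncated model. The bound is then at most $Ct$. Take $x_0=\theta_0+\eta$ and a sufficiently small fixed $t>0$. With probability at least $1/2$, the tracker stays within $\eta/3$ of $x_0$ up to time $t$, and the truncation then has no effect. As $|\theta_t-\theta_0|<\eta/3$ for small $t$, consistency fails.

*Sufficiency.* Suppose that $\Gamma_n\to\infty$. It is enough to prove the following statement and its mirror image.

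(R) Let $x_1\le x_2$ and $\eta,\tau>0$, and suppose that $f'>0$ on $[x_1-\eta,x_2]\times[s_1,s_2]$. Then whp, if $\hat\theta_{s_1}\ge x_1$, we have $\hat\theta_t\ge x_1-\eta$ on $[s_1,s_2]$ and $\hat\theta_t\ge x_2-\eta$ on $[s_1+\tau,s_2]$.

Indeed, divide $[0,1]$ into finitely many intervals on each of which $\theta_t$ varies by less than $\eta$. On each, take $x_2=\min\theta_t-\eta$. Use $x_1=\min(x_0,x_2)$ on the first interval, and $x_1=x_2-2\eta$ on the others. For small $\tau$, induction gives $\hat\theta_t\ge\theta_t-5\eta$ for all $t\ge\tau$. The upper bound is symmetric.

Suppose first that $\varepsilon_0=0$. Then $\lambda/h\to0$ and $\gamma_n^2\sim m\Gamma_n\to\infty$. Whp the jumps of $\hat\theta$ are $o(1)$. By (13), it gains at least $c\gamma_n(t-s)-o(1)$ over any time interval $[s,t)$ spent in the rectangle. Starting from its last visit above $x_2$, or from time $s_1$, we get
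$$\hat\theta_t\ge\min\{x_2,\ x_1+c\gamma_n(t-s_1)\}-o(1)$$
up to and including the first time it falls below $x_1-\eta$. So it does not fall below that level, and (R) follows.

For $\varepsilon_0>0$ we use a block argument. Group the periods in $[s_1,s_2]$ into blocks of a fixed number $J$ of periods. We shall choose a length $\ell=\ell_n\geq2$ with
$$h\ell\log^2n\to0,\qquad h\ell/\lambda\to\infty.\tag{15}$$
Call an integer $z$ a *site* if $h\ell z\in[x_1-\eta,x_2]$, and let $z_*$ and $z^*$ be the smallest and largest sites.

Start a tracker afresh at $\ell z$ at the beginning of block $k$, and let $y$ be its position at the end of the block. Define $\xi(z,k)=\lfloor y/\ell\rfloor-z$, truncated to $[z_*-1-z,\,1]$, and put $q_j=\sup_{z,k}P\{\xi(z,k)=-j\}$. We shall verify that, for some fixed $\beta>0$ and $\vartheta<1$ and all large $n$,
$$e^{-\beta}+\sum_{j\ge0}e^{\beta j}q_j^{1/2}\le\vartheta.\tag{16}$$

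Assume (15) and (16). Define $z_{k+1}=\min\{z^*,z_k+\xi(z_k,k)\}$, stopping if the sequence falls below $z_*$. By Lemma 1, if the actual tracker is initially at or above $\ell z_0$, then it is at or above $\ell z_k$ at the start of block $k$, as long as $z_k\ge z_*$.

Blocks that are not adjacent use disjoint slabs. Consider a specified sequence of $K$ steps from a specified site and block. Its probability is at most the geometric mean of the probabilities of its even and its odd steps. This is at most the product of the square roots of the $K$ individual probabilities. Choose $c_0>0$ with $e^{\beta c_0}\vartheta=1$. Summing over sequences and using (16), the probability that $K$ steps total at most $c_0K-\log^2n$ is at most $e^{-\beta\log^2n}$.

Take a union bound over sites, blocks and $K$, and consider the last visit to $z^*$. We obtain whp
$$z_k\ge\min(z^*,z_0+c_0k)-\log^2n,$$
up to and including the stopping step.

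It remains to control motion within blocks, and in incomplete blocks at either end. In each period, each even integer in the rescaled rectangle is a positive barrier with probability at least $c$, independently of the others. This follows from (7) if $\varepsilon_0<\infty$, and from (17) below otherwise. So whp the gaps between barriers are all shorter than $\log^2n$, and the loss within a block is at most $J\log^2n$. With (15), this proves (R).

*Verification of (15) and (16) for $0<\varepsilon_0<\infty$.* Here $\lambda/h\to0$, so (15) holds with the constant $\ell=J(\log J)^{-4}$. Take any sequence of sites and blocks, and recenter and normalize the models there. Along a subsequence, they have a local slope of at least $c\varepsilon_0$. For large $J$, Lemma 5 therefore gives $q_j\le2J^{-1/2}$ for all $j\ge0$ and all large $n$.

Lemma 2 and Jensen's inequality give $E\exp(aJ^{-1}\sum_{k\le J}D_k)\le C$. With $\beta=a\ell/(8J)$, it follows that $q_j\le Ce^{-8\beta j}$. Combining the two bounds gives $q_j^{1/2}\le CJ^{-1/8}e^{-2\beta j}$. The left side of (16) is thus at most $e^{-\beta}+CJ^{-1/8}/\beta$. Since $\beta=a/\{8(\log J)^4\}$, this is less than one for large $J$.

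*Verification of (15) and (16) for $\varepsilon_0=\infty$.* Take $J=1$ and $\ell=(1+\lambda/h)\min(\varepsilon,\log n)$, which satisfies (15) by (A5). Uniformly in a neighborhood of the rectangle,
$$EG_i(u)=\varepsilon\sigma^2\{f'(hu,t_i)+o(1)\}\ge c\varepsilon.$$
By (P3), for any unit interval and any period there,
$$P(G_i>0\text{ on the interval throughout the period})\ge1-Ce^{-c\varepsilon^2}.\tag{17}$$
Because $\Gamma_n\to\infty$ and $\varepsilon\to\infty$, we have $\ell e^{-c\varepsilon^2}\to0$.

If the fields are positive on $[\ell z,\ell(z+1)]$ throughout the period, then $\xi(z,k)=1$. Hence $q_0\to0$. If $\xi(z,k)=-j$ with $j\ge1$, then none of the $j$ points $\ell z,\ldots,\ell(z-j+1)$ is a positive barrier. These points use disjoint data, so $q_j\le(Ce^{-c\varepsilon^2})^j$. With $\beta=1$, the left side of (16) tends to $e^{-1}$. This completes the proof. ∎
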